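# Simultaneous All-Pay Auctions with Private Budgets: Equilibrium and Revenue When No Item Is Large

Claude

*Autonomous unpublished manuscript*

## Abstract

In elections, lobbying and research races, competitors divide a hard budget among many contests, and they rarely know each other's budgets. This paper studies simultaneous all-pay auctions with $m\ge2$ players whose values and budgets are both private. The value–budget pairs are i.i.d. from an arbitrary joint distribution, the items have commonly known relative weights, and no item has more than $1/(3m)$ of the total weight. Under these assumptions, the main results are as follows: (1) an exact symmetric Bayes–Nash equilibrium exists, and for $m\ge3$ all symmetric equilibria have the same bid distribution on each item; (2) this equilibrium earns at least half of what a fully informed seller could collect after losing the most valuable player; (3) when the value is common, it earns at least as much as one all-pay auction for the bundle, can earn $\Omega(m/\log m)$ times as much, and extracts the full surplus whenever any mechanism can. The main tool characterizes all possible distributions of a weighted average, with small weights, of dependent random variables that share a sufficiently balanced nonincreasing density.

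## 1 Introduction

Candidates spread campaign funds over districts, and firms spread research budgets over projects. The money is spent whether or not a contest is won, and it cannot exceed what the competitor has. Simultaneous all-pay auctions with hard budgets are the basic model of such competition.

Liu, Qin and Wang [2025] study this model with two players, complete information and at most three heterogeneous items. They emphasize that a solution must be a *joint* distribution of bids, because marginal distributions that respect a budget on average may be impossible to realize within it. They also describe complete information as a baseline for the case in which information is private. We take up that case, with any number of players.

The closest results on private budgets are those of Che and Gale [1996] and Adamo and Matros [2009]. The former solve the all-pay auction for one item of common value. The latter allow many items, but unspent money is worthless, and the distribution function of the highest opposing budget must be concave. Concavity makes it optimal to divide the budget in proportion to the item values, so no randomization is needed. The assumption already fails for three players with uniformly distributed budgets.

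Without concavity, a player gains by abandoning some items to compete harder on others, and the joint distribution becomes the main difficulty. Under complete information, it is enough to couple given marginals so that their sum is constant. With private budgets, each type has its own total, so the sum must have a prescribed *distribution*. We solve this coupling problem under a bound on the item weights that does not depend on the distribution of types.

### 1.1 Our contribution

The results on auctions assume that types are i.i.d., that relative item weights are common, and that no weight exceeds $1/(3m)$. A player's value and budget may be correlated, and their distribution may have atoms, gaps or unbounded support.

- **Equilibrium.** We construct an exact symmetric equilibrium in which every realized bid vector respects the budget. For $m\ge3$, its marginals, utilities and revenue are shared by all symmetric equilibria (Theorem 3). With $k$ types, the marginals are computed in $O(k^2)$ arithmetic operations (Theorem 1). For this construction, the bound on the weights is tight up to a factor of three (Proposition 1).
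- **Joint distributions.** For nonincreasing densities satisfying a balance condition, and for sufficiently small weights, the convex order is the only restriction on the distribution of a weighted average (Theorem 2).
- **Revenue.** Although the auctions use no knowledge of the distribution, our equilibrium earns at least half of the full-information revenue from all players but the most valuable one (Theorem 4). With a common value, it earns the whole of this benchmark, weakly beats selling the bundle in one all-pay auction, and extracts the full surplus whenever that is possible (Theorem 5). The gain over bundling can be a factor $\Omega(m/\log m)$ (Corollary 1).

### 1.2 Related work

Under complete information, Kvasov [2007] and Roberson and Kvasov [2012] solve two-player auctions with identical items. In the Colonel Blotto game, unspent money is worthless. Kovenock and Roberson [2021] and Perchet et al. [2022] obtain its equilibria by first imposing the budgets in expectation and then coupling the marginals. Bichler and Ghosh [2026] give exact samplers, and Boix-Adserà et al. [2021] treat many players with equal budgets. We follow the same two-step plan.

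Kotowski and Li [2014] study a single all-pay auction with private budgets and affiliated values. Paarporn et al. [2021] solve a two-player General Lotto game, in which budgets bind only in expectation, when one player has two possible budgets. Contests in which players take fair gambles with their wealth are studied by Becker et al. [2005], Ray and Robson [2012], and Feng and Hobson [2016]. The idea that gambling makes the reward concave, and the left-to-right construction of the equilibrium, come from this literature. Section 3 adapts them to costly bids and private values.

Wang and Wang [2016] determine when monotone densities can be coupled to have a constant sum. Mao et al. [2019] determine all possible distributions of a sum of three or more standard uniform variables. Their theorem supplies the coupling we need for two players and identical items. With more players, the marginals are not uniform. Our proof uses the reduction to two-point distributions of Kleiner et al. [2021] and Arieli et al. [2023], and the rounding of mixture probabilities of Perchet et al. [2022].

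Our revenue benchmark is based on the liquid welfare of Dobzinski and Paes Leme [2014]. Borgs et al. [2005] give truthful auctions with revenue guarantees when no budget dominates. Balseiro et al. [2023] prove revenue equivalence for budgets imposed in expectation, and we use an identity of that kind.

## 2 Preliminaries

There are $m\ge2$ players and $n$ items. Item $j$ has a commonly known weight $w_j>0$, with $\sum_jw_j=1$. Write $w=\max_jw_j$. Each player privately observes a type $t=(v,B)$, drawn independently from a common Borel distribution $\mu$ on $(0,\infty]\times(0,\infty)$. This player values item $j$ at $vw_j$ and submits bids $x_j\ge0$ with $\sum_jx_j\le B$.

Every bid is paid. Each item goes to its highest bidder, and ties are broken uniformly at random. We divide utility by $v$ and put $\gamma=1/v$, so that a player maximizes the expectation of
$$\sum_j w_j\mathbf 1[\text{the player wins }j]-\gamma\sum_jx_j .$$
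The case $v=\infty$, or $\gamma=0$, is the Colonel Blotto game.

A strategy assigns to each type, measurably, a joint distribution over feasible bid vectors. It is a *symmetric equilibrium* if, when all opponents use it, it is a best response for almost every type. We call $z_j=x_j/w_j$ the *standardized bid* on item $j$. Total spending is $\sum_jw_jz_j$.

We identify a distribution $H$ with its cumulative distribution function, and write $H|I$ for its conditional distribution on an interval $I$. For distributions with bounded support, $\nu\preceq H$ denotes the convex order: $\int\phi\,d\nu\le\int\phi\,dH$ for all convex $\phi$. Equivalently, there exist $S\sim\nu$ and $Z\sim H$ with $\mathbb E[Z\mid S]=S$ [Strassen, 1965].

**Example.** Take two players, six identical items, $v=\infty$, and $B$ uniform on $[1,2]$. Suppose that both players divide their budgets equally. A type with $B$ close to $1$ then wins almost nothing. By bidding $1/3$ on three items, it would win all three. Equal division is therefore not an equilibrium.

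## 3 Nash Equilibrium with a Single Item and Soft Budgets

We first consider an auxiliary auction for one item, in which each type must respect its budget only on average. Its equilibrium will supply the marginal distribution of every standardized bid.

**Definition 1.** A *reduced equilibrium* consists of an atomless distribution $F$ on $[0,\infty)$ and a random pair $(t,Z)$ with $t\sim\mu$ and $Z\sim F$. We require that $W=F^{m-1}$ be concave on $[0,\infty)$, and that $S=\mathbb E[Z\mid t]$ satisfy, almost surely:

- **(R1)** $S$ maximizes $W(s)-\gamma s$ over $s\in[0,B]$;
- **(R2)** $\mathbb E[W(Z)\mid t]=W(S)$.

Here $W(z)$ is the probability of winning with bid $z$, and $S=S(t)$ is the spending of type $t$.

**Lemma 1.** *A reduced equilibrium exists for every $\mu$ and every $m\ge2$.*

Since $W$ is concave, the support of $F$ is an interval starting at $0$. A *pool* is a maximal open interval on which $W$ is affine with positive slope. Pools are bounded and disjoint, so there are at most countably many. Players randomize only inside pools.

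**Lemma 2.** *In a reduced equilibrium, almost surely either $Z=S$, or $Z$ and $S$ lie in the same pool. For each pool $I$, the conditional distribution $\nu_I$ of $S$ given $S\in I$ satisfies $\nu_I\preceq F|I$.*

With finitely many types, $W$ can be built from left to right. Let type $t$ have probability $\rho_t>0$. For a set $A$ of types, write $\rho(A)=\sum_{t\in A}\rho_t$ and $\beta(A)=\sum_{t\in A}\rho_tB_t$. Start with $z=u=0$ and $W(0)=0$, and let $R$ contain all types. Repeat the following steps until $R$ is empty.

1. Define
$$C_p(r)=\int_u^{u+r}\big(z+p\,(y^{m-1}-u^{m-1})\big)\,dy,\qquad D_p(A)=\beta(A)-C_p(\rho(A)).$$
Let $p_0$ be the largest $p$ such that $D_p(A)\ge0$ for all $A\subseteq R$. Set $p=\min\{p_0,\min_{t\in R}v_t\}$.
2. If $p=p_0$, put $T=\emptyset$ and choose a nonempty $A\subseteq R$ with $D_p(A)=0$. Otherwise, put $T=\{t\in R:v_t=p\}$ and choose $A$ minimizing $D_p$ subject to $T\subseteq A\subseteq R$.
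3. Extend $W$ from $z$ with slope $1/p$ until it reaches $(u+\rho(A))^{m-1}$. Move $z$ to that point, increase $u$ by $\rho(A)$, and remove $A$ from $R$.

Finally, set $W=1$ to the right of $z$.

**Theorem 1.** *If $\mu$ has $k$ types, this procedure yields the function $W$ of a reduced equilibrium. It uses $O(k^2)$ arithmetic operations, counting a power as one operation.*

For instance, let $m=3$ and $v=2$, and let $B$ equal $1/12$ or $1$ with equal probability. Then $W(z)=z$ on $[0,1/4]$ and $W(z)=1/8+z/2$ on $[1/4,7/4]$. The poor type spends $1/12$ and the rich type spends $11/12$.

## 4 Joint Distributions with a Prescribed Total

To respect hard budgets, we need standardized bids with marginals $F|I$ whose weighted sum has distribution $\nu_I$. We solve this problem for a general class of marginals.

**Definition 2.** Let $\kappa>0$. A distribution $H$ on a bounded interval is *$\kappa$-balanced* if it has a positive nonincreasing density and, for every subinterval $[a,c]$,
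$$\operatorname{mean}(H|[a,c])\ge a+\kappa(c-a).$$

Necessarily $\kappa\le1/2$. The property is preserved by conditioning on a subinterval and by increasing affine maps.

Call distributions $H_1,\dots,H_n$ *mixable* if there are $Z_j\sim H_j$ for which $\sum_jw_jZ_j$ is constant. We use the following special case of a published theorem.

**Lemma 3** (Wang and Wang, 2016). *Let each $H_j$ have a nonincreasing density on a bounded interval $[a_j,c_j]$. The distributions are mixable if*
$$\sum_jw_j\big(\operatorname{mean}(H_j)-a_j\big)\ge\max_jw_j(c_j-a_j).\tag{1}$$

When a poor type takes part of the mass near the left end of a pool, the remaining density jumps upward, and Lemma 3 does not apply to it. The next lemma handles this remainder.

**Lemma 4.** *Let $H$ be $\kappa$-balanced on $[0,1]$, and let $w\le\kappa/3$. For every $x\in[0,1/3]$ and $\lambda_1,\dots,\lambda_n\in[0,1]$, the distributions $\lambda_jH+(1-\lambda_j)\,H|[x,1]$ are mixable.*

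This allows us to realize two different totals, and then an arbitrary distribution of totals.

**Lemma 5.** *Let $H$ be $\kappa$-balanced, and let $w\le\kappa/3$. If $\nu\preceq H$ is supported on at most two points, there are $Z_j\sim H$ with $\sum_jw_jZ_j\sim\nu$.*

**Theorem 2.** *Let $H$ be $\kappa$-balanced, and let $w\le\kappa/3$. There are $Z_1,\dots,Z_n$, each with distribution $H$, such that $\sum_jw_jZ_j\sim\nu$ if and only if $\nu\preceq H$.*

## 5 Nash Equilibrium with Multiple Items

The marginal on a pool is balanced with a constant that depends only on the number of players.

**Lemma 6.** *For every pool $I$ of a reduced equilibrium, $F|I$ is $(1/m)$-balanced.*

Combining this fact with Theorem 2 gives the main theorem.

**Theorem 3.** *Let $\mu$ be arbitrary, let $m\ge2$, and suppose that $w\le1/(3m)$. Fix a reduced equilibrium.*

1. *The simultaneous auctions have a symmetric equilibrium in which every standardized bid has distribution $F$, and almost every type $t$ spends exactly $S(t)\le B$ with probability one.*
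2. *If $m\ge3$, then in every symmetric equilibrium every standardized bid has distribution $F$. In particular, $F$ is unique, the expected revenue is $m\int z\,dF(z)$, and almost every type has normalized utility $\max_{0\le s\le B}(W(s)-\gamma s)$.*

Thus one distribution $F$ describes the bids for every admissible division of the total weight into items. Some bound of order $1/m$ is needed for this conclusion.

**Proposition 1.** *If $w>1/m$, there is a type distribution for which no feasible strategy has the standardized marginals of a reduced equilibrium.*

## 6 Revenue

In this section, values are finite and $w\le1/(3m)$. Let $\mathrm{Rev}$ be the expected revenue of the equilibrium in Theorem 3. For $m\ge3$, this is the revenue of every symmetric equilibrium.

Consider a seller who knows all types and may charge each player up to the smaller of the player's budget and the value received. Without player $i$, this seller can collect at most
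$$\mathrm{FB}_{-i}=\max\Big\{\sum_{k\ne i}\min\{B_k,v_ky_k\}:\ y_k\ge0,\ \sum_{k\ne i}y_k\le1\Big\}.$$
When budgets exceed values, $\min_i\mathrm{FB}_{-i}$ is the second-highest value.

**Theorem 4.** *For every distribution of finite values and budgets, if $w\le1/(3m)$, then*
$$\mathrm{Rev}\ge\tfrac12\,\mathbb E\big[\min_i\mathrm{FB}_{-i}\big].$$

More can be said in the setting of Che and Gale [1996], where only budgets are private. A *feasible scheme* is any random allocation and payment rule that respects budgets and gives almost every type nonnegative expected utility. No incentive constraint is imposed. With common value $v$, its expected revenue is at most $v$.

**Theorem 5.** *Suppose that all types have the same finite value $v$ and that $w\le1/(3m)$. For every budget distribution:*

1. *$\mathrm{Rev}\ge\mathbb E\min\{v,\ \sum_iB_i-\max_iB_i\}=\mathbb E[\min_i\mathrm{FB}_{-i}]$.*
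2. *$\mathrm{Rev}$ is at least the revenue of every symmetric equilibrium of a single all-pay auction for the bundle of all items.*
3. *If some feasible scheme has expected revenue $v$, then $\mathrm{Rev}=v$.*

The gain from separate sale can be large. In a single auction, a small budget advantage decides the outcome, so most players bid little. With separate items, a poorer player can still compete by concentrating on a few of them.

**Corollary 1.** *Under the assumptions of Theorem 5, let $B$ be uniform on $[v/m,2v/m]$. Then $\mathrm{Rev}=v$, whereas every symmetric equilibrium of the auction for the bundle earns at most $2v(1+\ln(m/2))/(m-1)$.*

## 7 Conclusion and Future Works

For i.i.d. private values and hard budgets, and common item weights of at most $1/(3m)$, simultaneous all-pay auctions have an exact equilibrium described by one concave function. This description gives revenue guarantees without regularity assumptions on the types.

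Several questions remain. We have not located the exact threshold for the weights between $1/(3m)$ and $1/m$. Our uniqueness proof covers only symmetric equilibria and requires at least three players. Players with different type distributions, including players with commonly known unequal budgets, are outside our model.

# APPENDIX

## A Missing proofs in Section 3

**Proof of Lemma 1.** We use the inequality of Fan [1972]. Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Suppose that $\varphi:K\times K\to\mathbb R$ is concave in its first argument, lower semicontinuous in its second, and nonpositive on the diagonal. Then some $\sigma$ satisfies $\varphi(\sigma',\sigma)\le0$ for all $\sigma'$.

Represent types as $(\gamma,B)\in[0,\infty)\times(0,\infty)$. Let $K$ be the set of joint distributions of $(t,Z)$ with
$$t\sim\mu,\qquad Z\ge0,\qquad \mathbb E[Z\mid t]\le B,\qquad \mathbb E[\gamma Z]\le1,$$
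under the weak topology. This set is nonempty and convex. It is tight because $\Pr(Z>r)\le\mathbb E\min\{1,B/r\}\to0$. The budget condition is equivalent to $\mathbb E[g(t)Z]\le\mathbb E[g(t)B]$ for all continuous, compactly supported $g\ge0$. These left-hand sides and $\mathbb E[\gamma Z]$ are lower semicontinuous, so $K$ is closed and hence compact.

Let $F_\sigma$ be the distribution of $Z$ under $\sigma$, and define
$$\varphi(\sigma',\sigma)=\mathbb E_{\sigma'}\big[F_\sigma(Z-)^{m-1}-\gamma Z\big]-\frac1m+\mathbb E_\sigma[\gamma Z].$$
This function is affine in $\sigma'$. It is lower semicontinuous in $\sigma$ by the portmanteau theorem and Fatou's lemma. It is nonpositive on the diagonal, since a given one of $m$ i.i.d. bids is strictly highest with probability at most $1/m$. Take $\sigma$ from Fan's inequality, let $(t,Z)\sim\sigma$, and put $F=F_\sigma$ and $W=F^{m-1}$.

*No atoms.* Let $(t,Z')$ have a distribution in $K$, and let $\delta>0$. Bid $Z'+\delta\min\{B,1/(1+\gamma)\}$ with probability $1/(1+\delta)$, and bid zero otherwise. The resulting distribution is again in $K$. Applying Fan's conclusion and letting $\delta\to0$ gives
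$$\mathbb E[W(Z')-\gamma Z']\le\frac1m-\mathbb E[\gamma Z].\tag{2}$$
Taking $Z'=Z$ yields $m\int W\,dF\le1$. The left side is the expected number of highest bids among $m$ independent draws from $F$, so $F$ has no atoms. Hence $\int W\,dF=1/m$, and (2) says that $\sigma$ maximizes $\mathbb E[W(Z)-\gamma Z]$ over $K$.

*Optimality for each type.* Let $\widehat W$ be the least concave majorant of $W$ on $[0,\infty)$. It is continuous and nondecreasing, and $\widehat W(0)=0$. Put $U(t)=\max_{0\le s\le B}(\widehat W(s)-\gamma s)$.

Since $W$ is continuous and $B>0$, $U(t)$ is the supremum of $\mathbb E[W(L)-\gamma L]$ over two-point lotteries $L$ with rational values, rational probabilities and mean at most $B$. This family is countable. Each type can therefore choose, measurably, a lottery with payoff at least $\max\{U(t)-\varepsilon,0\}$. A nonnegative payoff implies $\gamma\,\mathbb EL\le1$, so this choice belongs to $K$. It follows that $\mathbb E[W(Z)-\gamma Z]\ge\mathbb EU(t)$. On the other hand,
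$$\mathbb E[W(Z)\mid t]-\gamma S\le\mathbb E[\widehat W(Z)\mid t]-\gamma S\le\widehat W(S)-\gamma S\le U(t).\tag{3}$$
Thus all inequalities in (3) are almost surely equalities. By continuity, $W=\widehat W$ on the support of $F$.

*Concavity.* Suppose that the support has a gap $(a,c)$, where $c$ is in the support and $a$ is either in the support or zero. Then $\widehat W(a)=W(a)=W(c)=\widehat W(c)<1$. Concavity would keep $\widehat W$ at most $\widehat W(c)$ beyond $c$, contradicting $W(z)\to1$. There is therefore no gap, and $W=\widehat W$ everywhere. The equalities in (3) now give (R1) and (R2). ∎

**Proof of Lemma 2.** Condition on a type for which $Z$ is not almost surely equal to $S$. Then $S>0$ and $W(S)<1$, so a supporting line of $W$ at $S$ has positive slope. By (R2), $Z$ lies almost surely in the closed interval on which $W$ agrees with this line. The interior of this interval is a pool containing $S$. Since $F$ is atomless, $Z$ almost surely avoids the countably many endpoints of pools.

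For each pool $I$, the events $\{Z\in I\}$ and $\{S\in I\}$ thus agree almost surely. Conditional Jensen's inequality on this event gives $\nu_I\preceq F|I$. ∎

**Proof of Theorem 1.** In the first round $p>0$, because values and budgets are positive. In both cases of Step 2, $A$ minimizes $D_p$ among the sets between $T$ and $R$. Hence, for $A'\subseteq R\setminus A$,
$$\beta(A')\ge C_p(\rho(A\cup A'))-C_p(\rho(A)).$$
The right side equals $C_p(\rho(A'))$ as defined in the next round. So the next $p_0$ is at least $p$. The remaining values are also at least $p$. Thus $p$ never decreases, and $W$ is continuous and concave.

We next assign spending $s_t$ to the types in $A$. Start with $s_t=B_t$, so that
$$\sum_{t\in A'}\rho_ts_t\ge C_p(\rho(A'))\qquad\text{for all }A'\subseteq A.\tag{4}$$
Lower the numbers $s_t$ with $t\in T$, one at a time, as far as (4) permits. Call a set *tight* if (4) holds for it with equality.

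We claim that $A$ is tight. For $T=\emptyset$, this holds by the choice of $A$. Otherwise, every member of $T$ belongs to a tight set. Since $C_p$ is convex, $C_p(\rho(\cdot))$ is supermodular, so unions of tight sets are tight. Take a tight $A'\supseteq T$. The slack in (4) for $A$ is then $D_p(A)-D_p(A')\le0$, which proves the claim.

The integrand defining $C_p$ is the quantile function of $F=W^{1/(m-1)}$ on the new interval $J$. Apply (4) to initial segments of $A$ in increasing order of $s_t$. By convexity of $C_p$, the integrated quantile function of spending lies above $C_p$, with equality at the right endpoint. This is the quantile criterion for the distribution of $s_t$, conditional on $A$, to be below $F|J$ in convex order. We can therefore choose $Z\sim F|J$ on $A$ with $\mathbb E[Z\mid t]=s_t$.

Condition (R2) holds because $W$ is affine on $J$. To the left of $s_t$, the slope of $W$ is at least $1/p\ge1/v_t$. If $s_t<B_t$, then $v_t=p$, and the slope to the right is at most $1/v_t$. This proves (R1).

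For the running time, sort the types by budget. If types can be split, a set of given probability minimizes $\beta$ by taking the poorest types first. Between consecutive whole types, $\beta-C_p$ is concave in this probability, so its minimum is at an endpoint. Step 1 and the case $p=p_0$ thus need only initial segments of $R$. The other case needs only unions of $T$ with initial segments of $R\setminus T$. There are at most $k$ rounds, each taking $O(k)$ operations. ∎

## B Missing proofs in Section 4

For $H$ on $[0,1]$, write $H_a=H|[a,1]$ and $M(a)=\operatorname{mean}(H_a)$. Balance and monotonicity of the density give
$$a+\kappa(1-a)\le M(a)\le\frac{1+a}2.\tag{5}$$
Also, $w\le\kappa/3\le1/6$.

**Proof of Lemma 4.** Consider the polytope of vectors in $[0,1]^n$ with the given value of $\sum_jw_j\lambda_j$. All its points give the same total weighted mean, so couplings for its vertices can be mixed. A vertex has at most one fractional coordinate. After relabeling, we may assume that item $1$ has distribution $\lambda H_0+(1-\lambda)H_x$, and that each item $j\ge2$ has distribution $H_{a_j}$ with $a_j\in\{0,x\}$.

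If $\lambda\in\{0,1\}$, the left side of (1) is at least $2\kappa/3\ge w$, and Lemma 3 applies. Assume now that $0<\lambda<1$.

For $j\ge2$, let $r_j^*$ be the point above which $H_{a_j}$ has mass $\lambda$, and put $\bar r_j=\min\{r_j^*,2/3\}$. For $r_j\in[a_j,\bar r_j]$, define
$$R_j=\frac{H_{a_j}-\lambda H_{r_j}}{1-\lambda}.$$
This is a probability distribution because $r_j\le r_j^*$. On $[a_j,1]$, its density is the density of $H$ times a nonnegative step function that drops at $r_j$. It is therefore nonincreasing.

Toss a coin that shows heads with probability $\lambda$, and use the following conditional marginals:

| | item $1$ | item $j\ge2$ |
|---|---|---|
| heads | $H_0$ | $H_{r_j}$ |
| tails | $H_x$ | $R_j$ |

The unconditional marginals are the required ones. The total weighted mean on heads, minus that on tails, is
$$\Delta=\sum_{j\ge2}w_j\big(M(r_j)-\operatorname{mean}(R_j)\big)-w_1\big(M(x)-M(0)\big).$$
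When every $r_j=a_j$, we have $\Delta\le0$.

Suppose instead that every $r_j=\bar r_j$. Then $\operatorname{mean}(R_j)\le\bar r_j$. Indeed, if $\bar r_j=r_j^*$, then $R_j$ is supported below $\bar r_j$. If $\bar r_j=2/3$, its nonincreasing density gives a mean of at most $(1+a_j)/2\le2/3$. By (5), $M(\bar r_j)\ge\bar r_j+\kappa/3$ and $M(x)\le2/3$. Hence
$$\Delta\ge\frac56\cdot\frac\kappa3-\frac\kappa3\cdot\frac23>0.$$
By continuity, we can choose the $r_j$ so that $\Delta=0$. Both conditional weighted means then equal the unconditional one, which we denote by $b$.

It remains to check (1) in each row of the table. Its right side is at most $w\le\kappa/3$. On heads, all left endpoints are at most $2/3$, so (5) makes the left side at least $\kappa/3$. On tails, the left side is
$$b-w_1x-\sum_{j\ge2}w_ja_j\ \ge\ \sum_{j\ge2}w_j\big(M(a_j)-a_j\big)-\frac{w_1}3\ \ge\ \frac56\cdot\frac{2\kappa}3-\frac\kappa9\ >\ \frac\kappa3.$$
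Both rows are therefore mixable with the same total $b$. ∎

**Proof of Lemma 5.** Since the weights sum to one, we may rescale the support of $H$ to $[0,1]$. If $\nu$ is a point mass, Lemma 3 applies because $M(0)\ge\kappa\ge w$.

Otherwise, let $\nu$ have atoms $b_1<b_2$ with probabilities $q$ and $1-q$. Let $r^*$ satisfy $H(r^*)=q$. Applying the convex order to $z\mapsto(r^*-z)^+$, and using equality of means, gives
$$\operatorname{mean}(H|[0,r^*])\le b_1<M(0)<b_2\le M(r^*).$$
It suffices to write $H=qG_1+(1-q)G_2$, where $G_i$ has mean $b_i$ and $n$ copies of $G_i$ are mixable.

*Case 1: $b_1\ge w$.* Choose $r\in[0,r^*]$ with $M(r)=b_2$, and put
$$G_2=H_r,\qquad G_1=\frac{H-(1-q)H_r}{q}.$$
Since $r\le r^*$, $G_1$ is a probability distribution with a nonincreasing density on $[0,1]$. Its mean is $b_1\ge w$, so (1) holds for it. For $G_2$, (1) follows from $M(r)-r\ge\kappa(1-r)\ge w(1-r)$.

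*Case 2: $b_1<w$.* Choose $x\in[r^*,1]$ such that $G_1=H|[0,x]$ has mean $b_1$. Balance gives $\kappa x\le b_1<\kappa/3$. Thus $x<1/3$, and (1) holds for $G_1$ because $b_1\ge wx$. The remainder is
$$G_2=\frac{H-qG_1}{1-q}=\lambda H+(1-\lambda)H_x,\qquad\lambda=\frac{1-q/H(x)}{1-q}\in[0,1].$$
Its $n$ copies are mixable by Lemma 4. ∎

**Proof of Theorem 2.** Necessity follows from Jensen's inequality. For sufficiency, rescale the support to $[0,1]$. The couplings with all marginals $H$ form a convex, weakly compact set. Hence the attainable distributions of $\sum_jw_jZ_j$ also form a convex, weakly compact set.

Every $\nu\preceq H$ is a limit of finitely supported distributions below $H$, obtained by moving the mass in each cell of a fine grid to its conditional mean. It is therefore enough to fix a finite set and to treat an extreme point $\nu$ of the compact convex family of distributions on that set satisfying $\nu\preceq H$. Define
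$$P(r)=\int(r-z)^+\,dH(z)-\int(r-z)^+\,d\nu(z).$$
Given equal means, the convex order is equivalent to $P\ge0$. Moreover, $P=0$ outside $(0,1)$.

At a zero $r$ of $P$, its one-sided derivatives satisfy
$$H(r)-\nu(r-)\le0\le H(r)-\nu(r).$$
Thus $\nu$ has no atom at $r$, and $\nu(r)=H(r)$. Since $H$ is strictly increasing on $[0,1]$, any two zeros in $[0,1]$ have an atom of $\nu$ between them. The zeros therefore divide $[0,1]$ into finitely many intervals $J$. On each one, $\nu$ and $H$ have the same mass and mean, and $\nu|J\preceq H|J$.

Suppose that one interval contains three atoms $b<b'<b''$. There is a nonzero signed measure on these points with total mass zero and first moment zero. Adding it to $\nu$ changes $P$ only on $[b,b'']$, where $P$ has a positive minimum. Small multiples can thus be both added to and subtracted from $\nu$, contradicting extremality.

Each $\nu|J$ consequently has at most two atoms. Apply Lemma 5 on each $J$, and mix the resulting couplings with the probabilities that $H$ assigns to these intervals. ∎

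## C Missing proofs in Section 5

**Proof of Lemma 6.** On a pool, $F$ is the $(m-1)$-th root of an increasing affine function, so its density is positive and nonincreasing. Take $[a,c]$ in the closure of the pool, and put $r=F(a)$ and $s=F(c)$. Conditional on $Z\in[a,c]$, the mean of $W(Z)$ is
$$\frac{s^m-r^m}{m(s-r)}=\frac1m\sum_{i=0}^{m-1}r^is^{m-1-i}\ \ge\ W(a)+\frac{W(c)-W(a)}m.$$
Since $W$ is affine and increasing there, the conditional mean of $Z$ is at least $a+(c-a)/m$. ∎

**Proof of Theorem 3.** *Part 1.* For each pool $I$, Lemmas 2 and 6 and Theorem 2 give a vector $(Z_1,\dots,Z_n)$ with marginals $F|I$ and weighted sum distributed as $\nu_I$. A type with $S(t)\in I$ draws this vector from its regular conditional distribution given $\sum_jw_jZ_j=S(t)$. A type whose spending lies in no pool sets every $Z_j=S(t)$. In both cases, it bids $x_j=w_jZ_j$. Types in the exceptional null set bid zero.

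The total bid is $S(t)\le B$. By Lemma 2, each $Z_j$ has distribution $F$. Against this strategy, ties have probability zero. Any standardized bids $z_j$ with $s=\sum_jw_jz_j\le B$ therefore earn
$$\sum_jw_jW(z_j)-\gamma s\ \le\ W(s)-\gamma s\ \le\ W(S)-\gamma S,\tag{6}$$
by concavity and (R1). The prescribed standardized bids attain this bound, because they are all equal or all lie in one pool.

*Part 2.* Take any symmetric equilibrium, with standardized marginals $G_j$. Let $c'$ be its expected normalized cost $\mathbb E[\gamma\sum_jx_j]$, and let $c$ be the corresponding cost in Part 1. Both are finite, since bidding zero guarantees nonnegative utility. By symmetry, the two equilibria give ex ante utilities $1/m-c'$ and $1/m-c$.

Each strategy is a feasible deviation against the other. Since $F$ is atomless, the deviating player ties with probability zero. Hence
$$\sum_jw_j\int G_j^{m-1}dF-c\le\frac1m-c',\qquad\sum_jw_j\int F^{m-1}dG_j-c'\le\frac1m-c.$$
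Add these inequalities, and use
$$\int F^{m-1}dG_j=1-(m-1)\int G_jF^{m-2}dF,\qquad\int F^{m-1}dF=\frac1m.$$
The result is
$$\sum_jw_j\int\Big[G_j^{m-1}-F^{m-1}-(m-1)F^{m-2}(G_j-F)\Big]dF\le0.$$
For $m\ge3$, the function $y\mapsto y^{m-1}$ is strictly convex on $[0,1]$. Each integrand is thus nonnegative, and it vanishes only where $G_j=F$. So $G_j=F$ on a dense subset of the support of $F$. This support is an interval starting at zero, and right-continuity gives $G_j=F$ everywhere.

The revenue formula follows from $\sum_jw_j=1$. The utility formula follows from (6), whose bound is attained by proportional bids. ∎

**Proof of Proposition 1.** Let every player have $v=2$ and $B=1/m$. In a reduced equilibrium, $S$ is constant, so Lemma 2 puts all the mass of $F$ in one pool. Therefore $W(z)=z/(mS)$ on $[0,mS]$. This slope is at least $1>\gamma$, so (R1) gives $S=1/m$, and $F$ has support $[0,1]$. On an item of weight $w>1/m$, the bid $wZ$ exceeds the whole budget with positive probability. ∎

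## D Missing proofs in Section 6

**Proof of Theorem 4.** Draw independent copies $(t_i,Z_i)$ of the reduced equilibrium, with spending $S_i$. Where $W(z)<1$, put $\pi(z)=1/W'_+(z)$. This function is nondecreasing, and Lemma 2 gives $\pi(S_i)=\pi(Z_i)$ almost surely.

The second-highest draw $Z_{(2)}$ has distribution $m(m-1)F^{m-2}(1-F)\,dF=m(1-F)\,dW$. Since $W$ is continuous and concave, it is locally absolutely continuous. Thus
$$\mathbb E\,\pi(Z_{(2)})=m\int_0^\infty(1-F(z))\,dz=\mathrm{Rev}=\mathbb E\sum_iS_i.$$

Let $i^*$ have the highest draw. For $k\ne i^*$, either $B_k=S_k$, or (R1) gives $v_k\le\pi(S_k)\le\pi(Z_{(2)})$. In both cases,
$$\min\{B_k,v_ky_k\}\le S_k+\pi(Z_{(2)})\,y_k.$$
Summing gives $\min_i\mathrm{FB}_{-i}\le\sum_iS_i+\pi(Z_{(2)})$. Taking expectations proves the theorem. ∎

**Proof of Theorem 5.** Let $[a,c]$ be the set of maximizers of the concave function $vW(z)-z$ on $[0,\infty)$. Put $q=F(a)$, and let $U=vq^{m-1}-a$ be the maximum. Neither $a$ nor $c$ lies in a pool, because an affine function with an interior maximum is constant.

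By (R1), $S=B$ when $B<a$, and $S\in[a,c]$ otherwise. Lemma 2 then shows that $\{Z<a\}=\{B<a\}$ almost surely, and that $Z\in[a,c]$ outside this event. Hence $\Pr(B<a)=q$ and $\mathbb E[Z;Z<a]=\mathbb E[B;B<a]$. On $[a,c]$ we have $z=vW(z)-U$, so
$$\mathrm{Rev}=m\,\mathbb E[B;B<a]+v(1-q^m)-m(1-q)U.\tag{7}$$

*Part 1.* Since $U\le vq^{m-1}$, equation (7) gives
$$\mathrm{Rev}\ge\mathbb E\Big[\sum_iB_i\mathbf 1[B_i<a]+v\,\mathbf 1[\text{at least two budgets are}\ge a]\Big].$$
If at most one budget is at least $a$, the sum is at least $\sum_iB_i-\max_iB_i$. Otherwise, the second term is $v$. This proves the inequality. The stated equality follows from $\mathrm{FB}_{-i}=\min\{v,\sum_{k\ne i}B_k\}$.

*Part 2.* Let $X\le B$ be a player's bid in a symmetric equilibrium for the bundle, and put $r=\Pr(X\le a)\ge q$. A player who bids above $a$ could instead bid arbitrarily close to $a$ from above. Such a player's utility, measured in money, is therefore at least $vr^{m-1}-a\ge U$. By symmetry, the probability that a given player bids above $a$ and wins is $(1-r^m)/m$. It follows that
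$$\mathbb EX\le\mathbb E[B;B<a]+(r-q)a+\frac{v(1-r^m)}m-(1-r)U.$$
Moreover,
$$(r-q)a=(r-q)(vq^{m-1}-U)\le\frac{v(r^m-q^m)}m-(r-q)U.$$
Combining these bounds with (7) gives $m\,\mathbb EX\le\mathrm{Rev}$.

*Part 3.* A feasible scheme with revenue $v$ allocates all items almost surely and gives almost every type zero expected utility. The expected value received by players with $B<a$ thus equals their expected payments, which are at most $m\,\mathbb E[B;B<a]$. With probability $q^m$, all players have $B<a$, and these players then receive everything. Hence
$$m\,\mathbb E[B;B<a]\ge vq^m.\tag{8}$$
Suppose that $a>0$. Then $U>0$ and $q>0$, and concavity gives $vW(z)-z>0$ on $(0,a]$. Consequently,
$$0<\mathbb E[vW(Z)-Z;\,Z<a]=\frac{vq^m}m-\mathbb E[B;B<a],$$
contradicting (8). So $a=q=U=0$, and (7) gives $\mathrm{Rev}=v$. ∎

**Proof of Corollary 1.** Charging each player $v/m$ and awarding the bundle uniformly at random is a feasible scheme with revenue $v$. By Theorem 5, $\mathrm{Rev}=v$.

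Let $G$ be the distribution of the bid $X$ in a symmetric equilibrium for the bundle. If $G$ had an atom at $x$, almost every type bidding $x$ would have $B>x$, since budgets are atomless. Such a type would gain by bidding slightly more. Thus $G$ is continuous, and $G(X)$ is uniform on $[0,1]$.

The budget constraint and nonnegative utility give $X\le v\min\{2/m,G(X)^{m-1}\}$ almost surely. Using $y^{m-1}\le e^{-(m-1)(1-y)}$, we obtain
$$m\,\mathbb EX\le\frac{mv}{m-1}\int_0^\infty\min\{2/m,e^{-s}\}\,ds=\frac{2v\,(1+\ln(m/2))}{m-1}.\qquad∎$$
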